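# How Many Pairwise Maximisations Does Discrepancy Estimation Need in Multi-task Federated Edge Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task Federated Edge Learning (MtFEEL) weights the losses of $N$ devices by their pairwise discrepancies, which it estimates by solving one distributed maximisation per pair. This paper studies how far the quadratic number of maximisations can be reduced when every device reports its loss at each maximiser found. The maximisations are treated as oracle calls. If they are exact, then for every integer $k\ge2$, an expected $O(k^6N^{1+1/k})$ calls suffice to approximate all discrepancies within a factor $2k+1$, with no probability of error. Conversely, any factor below $2k+3$ needs at least a constant times as many calls as the densest $N$-vertex bipartite graph of girth at least $2k+2$ has edges. This holds for randomised algorithms and bounded smooth losses. The optimal number of calls is therefore $\Theta(N^2)$ for factors below $5$, $\Theta(N^{3/2})$ for factors in $[5,7)$, $\Theta(N^{4/3})$ in $[7,9)$, and $\Theta(N^{6/5})$ in $[11,13)$. Under the Erdős girth conjecture, the bounds match at every fixed factor. With arbitrary sample sizes, choosing importance coefficients that minimise each device's penalty within a fixed factor $C$ takes $N^{1+\Theta(1/C)}$ exact calls.

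## I. Introduction

An edge device with little data can learn a better model by borrowing the data of similar devices. To do so, it must first find out which devices are similar. The MtFEEL method of Mahara, Shruti, Bharath and Murthy [1] measures similarity by the *discrepancy*, the largest difference between the losses of two devices over all models. Its Distributed Discrepancy Estimation (DDE) stage runs gradient ascent through a Base Station (BS), separately for each pair. With $N$ devices, $d$ parameters and $T$ ascent steps, this costs $O(N^2dT)$. The authors note that this cost may be improvable.

A run of DDE yields more than a number. It also yields a model, called a *witness* here, on which the two devices disagree most. If each device reports its loss at the witness, then $N$ scalars give a lower bound on all $\binom N2$ discrepancies. This paper asks how many runs can be saved in this way.

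### A. Related Work and Motivation

Discrepancy originates in domain adaptation [2]. It is used to weight data sources in [3], and sources are filtered by comparing all pairs in [4].

Discrepancy is a pseudometric. A *known* metric can be compressed to about $N^{1+1/k}$ distances with stretch $2k-1$, and graphs of high girth give the corresponding lower bounds [5], [6]. The difficulty here is that the metric is unknown. Kerber and Nigmetov [7] minimise distance evaluations by maintaining lower and upper bounds for every pair. Andoni, Paez, Singal and Zhang [8] construct spanners from an approximate nearest neighbour oracle. With distance values alone, any finite factor needs $\Omega(N^2)$ evaluations, because an otherwise equilateral set can hide one coincident pair.

The closest earlier result is due to Kamath, Pour, Regehr and Woodruff [9, Theorem 13]. It concerns total variation distance, whose witnesses are Scheffé sets. They show that $O(N^{3/2}\sqrt{\log N})$ such sets retain one sixth of every pairwise distance. Their selection procedure tests the sets against the true distances, so it does not avoid computing those distances.

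### B. Contributions of the Paper

The paper establishes three results for the oracle model of Sec. II.

1. A lower bound on the number of calls at every approximation factor. It holds even with any prescribed number of free loss and gradient evaluations.
2. An algorithm that attains factor $2k+1$ with $O(k^6N^{1+1/k})$ exact calls in expectation. Its guarantee degrades continuously for inexact calls.
3. Upper and lower bounds for choosing the importance coefficients themselves.

The algorithm uses no structure of the model space, so it also applies to total variation. At $k=2$ it improves the factor $6$ of [9] to $5$, removes the logarithm, and computes only $O(N^{3/2})$ of the distances. In the oracle model, both the factor $5$ and the exponent $3/2$ are optimal.

The analysis borrows the counting of closed walks from Janzer [10], in the degree-weighted form of Janzer and Sudakov [11]. It also uses a standard symmetry argument for random samples, as in Clarkson [12].

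Sec. II gives the model and Sec. III the lower bound. The algorithm is described in Sec. IV and analysed in Sec. V. Sec. VI treats the importance coefficients, and Sec. VII concludes. Proofs are in the appendices.

## II. System Model

Device $j\in[N]$, where $N\ge3$, has an empirical loss $L_j:\mathbb R^d\to[0,1]$. The discrepancy between devices $u$ and $v$ is
$$d_{uv}:=\sup_{w}|L_u(w)-L_v(w)|.$$
A matrix $\rho$ is a *$C$-approximation* if $\rho_{uv}\le d_{uv}\le C\rho_{uv}$ for all $u,v$.

An *instance* consists of the losses and a witness $w_{uv}$ for each unordered pair. The witnesses are fixed in advance and unknown to the BS. For DDE, this amounts to drawing its random initialisations beforehand. Define
$$g_{uv}(x,y):=|L_x(w_{uv})-L_y(w_{uv})|,\qquad \hat d_{uv}:=g_{uv}(u,v).$$
Each $g_{uv}$ is a pseudometric with $g_{uv}(x,y)\le d_{xy}$. The instance is *exact* if $\hat d_{uv}=d_{uv}$ for all pairs.

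### A. Communication Model

The BS may be randomised and adaptive, and has two operations.

- A **call** to $\{u,v\}$ returns $w_{uv}$ and the losses $L_1(w_{uv}),\dots,L_N(w_{uv})$.
- A **probe** at a chosen $w$ returns the values and gradients of all $N$ losses at $w$.

Only calls are counted. The lower bounds allow $B$ free probes, for any finite $B$ fixed before the instance. The proposed algorithm makes no probes. Protocols that upload raw data are outside this model.

A call implemented by $T$ steps of DDE uploads $O(dT+N)$ scalars. When $N\le dT$, the additional loss reports therefore change the uplink cost of a call by only a constant factor. They also require one loss evaluation at every device.

## III. Main Result - I

The lower bound is stated using the following quantity.

**Definition 1 (Girth number).** Let $m_k(N)$ be the largest number of edges in a bipartite graph on $N$ vertices with no cycle of length at most $2k$.

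It is known that $m_k(N)=\Theta(N^{1+1/k})$ for $k\in\{1,2,3,5\}$. The constructions are complete bipartite graphs, incidence graphs of projective planes, and the graphs of [13]. For every fixed $k\ge2$, one has $m_k(N)=\Omega(N^{1+2/(3k-2)})$ [14]. The Erdős girth conjecture [15] asserts that $m_k(N)=\Omega(N^{1+1/k})$ for every fixed $k$.

**Theorem 1 (Lower bound).** *Let $k,d\ge1$ and $B\ge0$ be integers, and let $1\le C<2k+3$. Suppose an algorithm makes at most $B$ probes and outputs a $C$-approximation with probability at least $2/3$ on every exact instance. Then on some exact instance its expected number of calls is at least*
$$m_k(N)/12.$$
*The instances used have losses in $[0,1]$ whose gradients are Lipschitz with an absolute constant.*

*Proof:* See Appendix A. ∎

In the hard instance, all discrepancies equal $k+1$ or $k+2$, in suitable units. For each edge of a high-girth graph, there is one modification that lowers its discrepancy to at most $1$ and another that raises it to $2k+3$. A call can detect the modifications of at most two edges.

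Taking $k=1$ shows that the quadratic number of runs in [1] is order-optimal for every factor below $5$. The next section gives an algorithm that is subquadratic at factor exactly $5$.

## IV. Witness-Sharing DDE Algorithm

By convention, $g_{uu}\equiv0$, $\hat d_{uu}=0$, and $\{u,u\}$ counts as already called. The BS maintains the estimates
$$\rho_{xy}:=\max\{g_{uv}(x,y):\{u,v\}\text{ has been called}\}.$$

**Definition 2 (Settled pair).** A pair $\{x,y\}$ is *settled* if there is a device $z$ such that $\{z,x\}$ and $\{z,y\}$ have both been called and
$$\min\{\hat d_{zx},\hat d_{zy}\}\le k\rho_{xy}.$$

A called pair is settled, by taking $z=y$. A settled pair stays settled, since $\rho$ never decreases.

### A. Selection of Pairs

The algorithm calls the opposite vertices of random closed walks in the graph of unsettled pairs. The following proposition gives walks for which those two vertices reveal little about the edges traversed.

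**Proposition 1.** *Let $k\ge2$, and let $H$ be a graph on $[N]$ with $m\ge1$ edges. Put*
$$D:=\frac m{2N},\qquad \theta:=\frac1D\Big(\frac ND\Big)^{1/(k-1)}.$$
*There is a random closed walk $X_0,X_1,\dots,X_{2k}=X_0$ in $H$, with edges $e_i=\{X_{i-1},X_i\}$, such that:*

*(i) Its law is invariant under cyclic shifts.*

*(ii) For every edge $e$, $\ \mathbb P[e_k=e]\le 2/m$.*

*(iii) For every $1\le i\le k$ and every family of edge sets $A(z,y)$,*
$$\mathbb P[e_i\in A(X_0,X_k)]\le\sqrt{2\theta\,\mathbb E|A(X_0,X_k)|}.$$

*(iv) For every family of vertex sets $Y(z,x)$ of size at most $s$,*
$$\mathbb P[X_k\in Y(X_0,X_{k-1})]\le\sqrt{\theta s}.$$

*Proof:* See Appendix B. ∎

For this walk, let
$$\mu(z,x,y):=\mathbb P[X_0=z,\ X_{k-1}=x,\ X_k=y],\qquad \beta:=400k^2\theta.$$
A triple $(z,x,y)$ is called *light* if
$$\mu(z,x,y)\le\beta\sum_{x'}\mu(z,x',y)\quad\text{and}\quad\mu(z,x,y)\le\beta\sum_{y'}\mu(z,x,y').\tag{1}$$

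### B. Proposed Algorithm

> **Algorithm 1: Witness-Sharing DDE.** Input: an integer $k\ge2$.
>
> 1. Let $H$ be the graph of unsettled pairs, with $m$ edges. If $m\le 2N^{1+1/k}$, CALL all its edges, OUTPUT $\rho$ and stop.
> 2. COMPUTE the walk distribution of Proposition 1 for $H$.
> 3. DRAW $R:=\lfloor128k^4\theta m\rfloor$ independent walks and CALL $\{X_0,X_k\}$ for each.
> 4. For each device $z$, DRAW an independent $\tau_z$ uniformly from $(0,2/m]$. For every light triple with $\mu(z,x,y)\ge\tau_z$, CALL $\{z,x\}$ and $\{z,y\}$.
> 5. Return to step 1.

No pair is called twice. One execution of steps 2–4 is a *phase*. All calls of a phase can be issued together, since they depend only on $H$ and fresh randomness.

Step 3 raises the estimates until a new witness seldom raises an edge of its own walk. When it raises none, the triangle inequality bounds $\hat d_{X_0X_k}$ by $k$ times the largest estimate on the walk. By cyclic symmetry, that largest estimate is often at $e_k$. Step 4 then settles many such edges, using the common threshold $\tau_z$ to share calls among them.

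## V. Complexity Analysis

Gradient ascent may not find a global maximum. The following assumption quantifies its error, and is needed only for the accuracy guarantee.

**Assumption 1 (Quality of witnesses).** There are $\gamma\ge1$ and $\xi\ge0$ such that $d_{uv}\le\gamma\hat d_{uv}+\xi$ for all $u,v$.

**Proposition 2.** *On any instance, conditionally on the past, a phase that starts with $m$ unsettled pairs makes at most $228k^4\theta m$ calls in expectation. It settles at least $m/(32k)$ pairs in expectation.*

*Proof:* See Appendix C. ∎

**Theorem 2 (Upper bound).** *For every $k\ge2$ and every instance, Algorithm 1 stops after $O(k\log N)$ phases and $O(k^6N^{1+1/k})$ calls in expectation, with absolute implied constants. Under Assumption 1, its output always satisfies*
$$\rho_{xy}\le d_{xy}\le\big(\gamma(\gamma+1)k+\gamma\big)\rho_{xy}+(\gamma+2)\xi\qquad\text{for all }x,y.$$
*In particular, on exact instances it is a $(2k+1)$-approximation.*

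*Proof:* See Appendix D. ∎

The algorithm does not need to know $\gamma$ or $\xi$. Its cost bound does not depend on the ratio of the largest to the smallest discrepancy. Choosing $k=\lceil\log_2N\rceil$ gives a factor $O(\log N)$ from $O(N\log^6N)$ exact calls.

Theorems 1 and 2, together with the option of calling all pairs, give the following.

**Corollary 1.** *For a fixed factor $C$, the optimal worst-case expected number of calls on exact instances is as follows.*

| Factor $C$ | Lower bound | Upper bound |
|---|---|---|
| $[1,5)$ | $\Omega(N^2)$ | $O(N^2)$ |
| $[5,7)$ | $\Omega(N^{3/2})$ | $O(N^{3/2})$ |
| $[7,9)$ | $\Omega(N^{4/3})$ | $O(N^{4/3})$ |
| $[9,11)$ | $\Omega(N^{6/5})$ | $O(N^{5/4})$ |
| $[11,13)$ | $\Omega(N^{6/5})$ | $O(N^{6/5})$ |
| $[2k+1,2k+3)$ | $\Omega(m_k(N))$ | $O(N^{1+1/k})$ |

*Under the girth conjecture, the last row is tight for every $k$.*

A known metric has a spanner of size $O(N^{1+1/k})$ with stretch $2k-1$ [5]. Thus, for $k\ge2$ and wherever the girth conjecture holds at $k-1$, discovering the metric within the same budget costs exactly an additive $2$ in the factor.

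## VI. Complexity of Choosing the Importance Coefficients

MtFEEL needs the discrepancies only to choose its importance coefficients. One might therefore hope to find good coefficients with a nearly linear number of calls. This section shows that no fixed factor allows this.

Let $n_j$ be the known sample size of device $j$. For $\alpha$ in the probability simplex and a given $\kappa\ge1$, define
$$J_u(\alpha):=\sum_j\alpha_jd_{uj}+\kappa\Big(\sum_j\frac{\alpha_j^2}{n_j^2}\Big)^{1/2}.$$
This is the penalty in [1, Theorem 1] with loss bound $1$, mixture weight concentrated on device $u$, and $\kappa^2=\frac N2\log(|\Lambda_\epsilon|/\delta)$. Coefficients $\alpha^1,\dots,\alpha^N$ are called *$C$-optimal* if $J_u(\alpha^u)\le C\min_\alpha J_u(\alpha)$ for every $u$.

**Theorem 3.** *Consider exact instances with arbitrary sample sizes.*

*(a) For $k\ge2$, coefficients that are $(2k+1)$-optimal can be found with $O(k^6N^{1+1/k})$ expected calls.*

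*(b) Let $k\ge1$, $1\le C<k+1$ and $\eta:=\frac12\big(1-\frac C{k+1}\big)$. Suppose an algorithm makes at most $B$ probes and finds $C$-optimal coefficients with probability at least $2/3$ on every such instance. Then on some instance it makes at least $m_k(N)/4-N/(2\eta)$ calls in expectation.*

*Proof:* See Appendix E. ∎

With the bounds on $m_k(N)$ from Sec. III, the number of calls for a fixed factor $C$ is $N^{1+\Theta(1/C)}$.

## VII. Conclusions

Sharing witnesses reduces the number of maximisations in the discrepancy stage of MtFEEL. With exact calls, a subquadratic number suffices precisely when a factor of at least $5$ is acceptable. The optimal order was determined for all factors in $[1,9)\cup[11,13)$, and for all other fixed factors conditionally on the girth conjecture. For the importance coefficients, the exponent was determined only up to the constant in $\Theta(1/C)$. The results are asymptotic. The constants were not optimised, and no saving is claimed for a network as small as the one simulated in [1].

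## Appendix A: Proof of Theorem 1

Let $G$ be a bipartite graph on $[N]$ with sides $U,V$, with $m=m_k(N)$ edges, and with no cycle of length at most $2k$. For $u\ne v$, let $t(u,v)$ be the member of $\{k+1,k+2\}$ that is even if $u,v$ lie on the same side, and odd otherwise.

**Profiles.** Two indexed families of functions $[N]\to[-(k+2),k+2]$, called *profiles*, are used.

First, let $p=(u,v)$ be an ordered pair of distinct vertices. There is at most one path of length at most $k$ from $u$ to $v$. If it exists, let $e(p)$ be its first edge and put $G_p:=G-e(p)$. Otherwise leave $e(p)$ undefined and put $G_p:=G$. Define
$$\varphi_p(x):=\min\{\operatorname{dist}_{G_p}(u,x),\,k+2\}.$$
The distance from $u$ to $v$ in $G_p$ exceeds $k$. By parity, it is at least $t(u,v)$. Hence
$$\varphi_p(v)-\varphi_p(u)\ge t(u,v).\tag{2}$$
Moreover,
$$|\varphi_p(a)-\varphi_p(b)|\le1\quad\text{for every edge }\{a,b\}\text{ of }G_p.\tag{3}$$

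Second, for an edge $e=\{a,b\}$ with $a\in U$, define
$$\chi_e(a):=k+2,\qquad\chi_e(b):=-(k+1),\qquad\chi_e(x):=k+2-t(a,x)\in\{0,1\}\quad(x\notin e).$$
For $x\notin e$, one has $t(a,x)+t(b,x)=2k+3$. Thus $\chi_e(a)-\chi_e(x)=t(a,x)$ and $\chi_e(x)-\chi_e(b)=t(b,x)$. It follows that
$$\chi_e(a)-\chi_e(b)=2k+3,\qquad|\chi_e(u)-\chi_e(v)|\le t(u,v)\quad\text{for }\{u,v\}\ne e.\tag{4}$$

**Losses.** There are $r=N(N-1)+m$ profiles. Fix a set $Z\subset\mathbb R^d$ of $8(B+1)r$ points at mutual distances at least $3$. Assign distinct *sites* $s_f\in Z$ to the profiles $f$, uniformly at random. Let $\psi:\mathbb R^d\to[0,1]$ be a standard smooth radial bump, supported in the unit ball, with $\psi(0)=1$. For a set $\mathcal F$ of *active* profiles, put
$$L_j(w):=\frac12+\frac1{2k+4}\sum_{f\in\mathcal F}f(j)\,\psi(w-s_f).$$
The bumps have disjoint supports. Therefore $L_j\in[0,1]$, its gradient is Lipschitz with an absolute constant, and
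$$(2k+4)\,d_{uv}=\max_{f\in\mathcal F}|f(u)-f(v)|.$$
Fix an ordering of the profiles in which every $\varphi_p$ precedes every $\chi_e$. Let $w_{uv}$ be the site of the first active profile attaining the maximum. This defines an exact instance.

These functions are empirical losses. Take the predictor $h_w(\mathbf x)=\sum_{s\in Z}\mathbf x_s\psi(w-s)$ and the loss $(1-yh)/2$. Give device $j$ one example with label $-1$, with features $\mathbf x_{s_f}=f(j)/(k+2)$ for $f\in\mathcal F$, and with all other features zero.

**Instances.** For each edge $e$ of $G$, consider three instances with the same sites.

- In $I_0$, exactly the profiles $\varphi_p$ are active.
- In $I_e^-$, the profiles with $e(p)=e$ are removed from $I_0$. By (3), $(2k+4)d_e\le1$.
- In $I_e^+$, the profile $\chi_e$ is added to $I_0$. By (4), $(2k+4)d_e\ge2k+3$.

Since $C<2k+3$, no output is correct for both $I_e^-$ and $I_e^+$.

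**Indistinguishability.** Run the algorithm on $I_0$, and let $Q$ be its number of calls. Say that $e$ is *touched* if some call names $e$ or returns the site of a profile $\varphi_p$ with $e(p)=e$. At most $2Q$ edges are touched. Say that the run is *lucky* if some probe lands within distance $1$ of the site of a profile, active or not, that no earlier call has returned.

In $I_0$, the profile returned by a call depends only on the pair called. Hence, until the first lucky probe, the unreturned profiles are conditionally uniformly placed among the points of $Z$ not yet returned or excluded by a probe. Each probe is within distance $1$ of at most one point of $Z$. Therefore
$$\mathbb P[\text{lucky}]\le\frac{Br}{|Z|-r-B}\le\frac16.\tag{5}$$

Suppose the run is not lucky and $e$ is not touched. With the same random coins, the runs on $I_e^-$ and $I_e^+$ are then identical to it. This follows by induction over the operations:

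- In $I_e^-$, the profile returned by a call in $I_0$ is still active, so it is still the first maximiser.
- In $I_e^+$, the called pair is not $e$. By (2) and (4), $\chi_e$ cannot exceed the old maximum, and it loses ties.
- The loss vector at a site depends only on that site's profile.
- A probe sees only profiles already returned, and these are active in all three instances.

On this event, at most one of the runs on $I_e^\pm$ succeeds. Thus
$$\frac23+\frac23\le1+\mathbb P[e\text{ touched}]+\frac16,$$
so every edge is touched with probability at least $1/6$. Summing over the edges gives $2\,\mathbb EQ\ge m/6$. Some fixed assignment of sites therefore has $\mathbb EQ\ge m/12$. ∎

## Appendix B: Proof of Proposition 1

**One subgraph.** Let $H'$ be a nonempty subgraph of $H$ with minimum degree at least $D$. Using degrees in $H'$, define $M_{ab}:=(\deg a\,\deg b)^{-1/2}$ on its edges and $M_{ab}:=0$ elsewhere. Put $t_j:=\operatorname{tr}M^{2j}$.

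The symmetric matrix $M$ fixes the vector $(\sqrt{\deg a})_a$, so $t_k\ge1$. Also
$$\sum_bM_{ab}^2\le\frac1D\quad\text{for every }a,\tag{6}$$
so $t_1\le N/D$. Hölder's inequality on the eigenvalues gives
$$t_{k-1}\le t_1^{1/(k-1)}\,t_k^{(k-2)/(k-1)}\le\theta D\,t_k.\tag{7}$$
Give each closed walk of length $2k$ in $H'$ the probability $t_k^{-1}\prod_{i=1}^{2k}M_{X_{i-1}X_i}$. Property (i) is immediate. Below, $M^j_{ab}$ denotes an entry of the matrix power $M^j$.

For (iii), observe that $\mathbb P[X_0=z,X_k=y]=(M^k_{zy})^2/t_k$, and
$$\mathbb P[X_0=z,\,X_{i-1}=a,\,X_i=b,\,X_k=y]=\frac{M^{i-1}_{za}M_{ab}M^{k-i}_{by}\cdot M^k_{zy}}{t_k}.$$
Sum this over the tuples with $\{a,b\}\in A(z,y)$ and apply Cauchy–Schwarz. Each edge has two orientations, so
$$\mathbb P[e_i\in A(X_0,X_k)]^2\le2\,\mathbb E|A(X_0,X_k)|\cdot\frac1{t_k}\sum_{a,b}q_{i-1}(a)M_{ab}^2\,q_{k-i}(b),\tag{8}$$
where $q_j(a):=M^{2j}_{aa}$.

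By the spectral theorem, $q_j(a)$ is the $j$-th moment of a probability measure on the squared eigenvalues of $M$. Hence $q_j(a)\le q_{k-1}(a)^{j/(k-1)}$ for $0\le j\le k-1$. The weighted AM–GM inequality now gives
$$q_{i-1}(a)\,q_{k-i}(b)\le\frac{i-1}{k-1}\,q_{k-1}(a)+\frac{k-i}{k-1}\,q_{k-1}(b).$$
By (6) and (7), the sum in (8) is at most $t_{k-1}/D\le\theta t_k$. This proves (iii).

For (iv), the probability in question is
$$\frac1{t_k}\sum_{z,x}\ \sum_{y\in Y(z,x)}M^{k-1}_{zx}\cdot M_{xy}M^k_{yz}.$$
By Cauchy–Schwarz, (6) and (7), its square is at most
$$\frac1{t_k^2}\Big(s\sum_{z,x}(M^{k-1}_{zx})^2\Big)\Big(\sum_{x,y,z}M_{xy}^2(M^k_{yz})^2\Big)\le\frac{s\,t_{k-1}}{D\,t_k}\le\theta s.$$

**Mixing subgraphs.** To obtain (ii), give each edge of $H$ a load, initially zero. Call the edge *full* when its load is $1$. Repeat the following while at least $m/2$ edges are not full.

In the graph of non-full edges, successively delete vertices of degree below $D$. Fewer than $ND=m/2$ edges are lost, so a nonempty subgraph $H'$ of minimum degree at least $D$ remains. Let $\mathbb P'$ be its walk distribution. Add $c\,\mathbb P'[e_k=e]$ to the load of every edge $e$, using the largest $c>0$ that keeps all loads at most $1$.

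Each repetition fills an edge, so the process stops. The sum of the coefficients $c$ equals the total load, which then exceeds $m/2$. The mixture of the distributions $\mathbb P'$, with weights proportional to the coefficients, therefore satisfies (ii). Properties (i) and (iv) pass to mixtures directly, and (iii) does so by concavity of the square root. ∎

## Appendix C: Proof of Proposition 2

Condition on the past throughout.

**Number of calls.** Step 3 makes at most $128k^4\theta m$ calls. In step 4, fix $z$ and $y$. By (1), the probability that some light triple $(z,x,y)$ is selected is at most
$$\frac m2\max_{x:\,(z,x,y)\text{ light}}\mu(z,x,y)\le\frac{\beta m}2\sum_{x'}\mu(z,x',y).$$
Summing over $z,y$ bounds the expected number of calls of the form $\{z,y\}$ by $\beta m/2$. The second inequality of (1) gives the same bound for the calls $\{z,x\}$. Since $k\ge2$, the total is at most
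$$(128k^4+400k^2)\theta m\le228k^4\theta m.$$

**Good triples.** Let $\rho'$ be the estimate after step 3. Call a triple $(z,x,y)$ *good* if it is light and $\hat d_{zy}\le k\rho'_{xy}$. This is defined whether or not $\{z,y\}$ has been called, since the witnesses are fixed.

For the analysis, draw one more independent walk $X$. It will be shown that
$$\mathbb P[(X_0,X_{k-1},X_k)\text{ is good}]\ge\frac1{4k},\tag{9}$$
where the probability is over $X$ and step 3. Three events are considered.

*(a) The edge $e_k$ has the largest value of $\rho'$ among $e_1,\dots,e_{2k}$, with ties allowed.* By property (i), this has probability at least $1/(2k)$ for each outcome of step 3.

*(b) For all $1\le i\le k$, $\ g_{X_0X_k}(e_i)\le\rho'_{e_i}$.* Define
$$A(z,y):=\{e\in E(H):g_{zy}(e)>\rho'_e\}.$$
For a fixed edge $e$, the values $g_{X_0X_k}(e)$ of the $R+1$ walks are i.i.d. If $e\in A(X_0,X_k)$, then the last value strictly exceeds all the others. By symmetry, this has probability at most $1/(R+1)$. Hence $\mathbb E|A(X_0,X_k)|\le m/(R+1)$.

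Apply (iii) conditionally on step 3, followed by Jensen's inequality and a union bound over $i$. Event (b) then fails with probability at most
$$k\sqrt{\frac{2\theta m}{R+1}}\le\frac1{8k}.$$

*(c) The triple $(X_0,X_{k-1},X_k)$ is light.* For fixed $(z,y)$, at most $1/\beta$ vertices $x$ violate the first inequality of (1). For fixed $(z,x)$, at most $1/\beta$ vertices $y$ violate the second. By (iii) with $i=k$ and by (iv), event (c) fails with probability at most
$$(\sqrt2+1)\sqrt{\theta/\beta}=\frac{\sqrt2+1}{20k}\le\frac1{8k}.$$

All three events hold with probability at least $1/(4k)$. When they do,
$$\hat d_{X_0X_k}=g_{X_0X_k}(X_0,X_k)\le\sum_{i=1}^kg_{X_0X_k}(e_i)\le\sum_{i=1}^k\rho'_{e_i}\le k\rho'_{e_k}.$$
This proves (9).

**Number of settled pairs.** Now condition also on step 3. For an edge $e=\{x,y\}$ of $H$, let $p_z(e)$ be $m/2$ times the largest value of $\mu$ on a good triple among $(z,x,y)$ and $(z,y,x)$. Put $p_z(e)=0$ if neither is good. By (ii), $\sum_zp_z(e)\le1$.

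With probability $p_z(e)$, independently over $z$, step 4 selects a good triple for $e$ with first coordinate $z$. Both $\{z,x\}$ and $\{z,y\}$ are then called, so $e$ is settled. Consequently,
$$\mathbb P[e\text{ is settled}]\ge1-\exp\Big(-\sum_zp_z(e)\Big)\ge\frac12\sum_zp_z(e).$$
The larger of two numbers is at least half their sum. Summing over $e$, the expected number of settled pairs is therefore at least
$$\frac m8\sum_{(z,x,y)\text{ good}}\mu(z,x,y).$$
Averaging over step 3 and using (9) gives $m/(32k)$. ∎

## Appendix D: Proof of Theorem 2

**Accuracy.** The inequality $\rho_{xy}\le d_{xy}$ always holds. At termination, every pair $\{x,y\}$ is settled by some $z$. By symmetry, assume $\hat d_{zy}\le k\rho_{xy}$. Assumption 1 gives
$$d_{zy}\le\gamma k\rho_{xy}+\xi.$$
Since $\{z,x\}$ has been called, $g_{zx}(x,y)\le\rho_{xy}$. Hence
$$\hat d_{zx}\le g_{zx}(z,y)+g_{zx}(y,x)\le d_{zy}+\rho_{xy}.$$
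Using Assumption 1 again,
$$d_{xy}\le d_{zx}+d_{zy}\le(\gamma+1)d_{zy}+\gamma\rho_{xy}+\xi\le\big(\gamma(\gamma+1)k+\gamma\big)\rho_{xy}+(\gamma+2)\xi.$$

**Cost.** Put $\bar m:=2N^{1+1/k}$. Say that a phase has *level* $j\ge0$ if it starts with $2^j\bar m<m\le2^{j+1}\bar m$.

The phases of level $j$ together settle at most $2^{j+1}\bar m$ pairs. By Proposition 2, each settles at least $2^j\bar m/(32k)$ pairs in conditional expectation. Their expected number is therefore at most $64k$. There are at most $\log_2N$ levels, which bounds the expected number of phases.

At level $j$,
$$\theta m=2N\Big(\frac{2N^2}m\Big)^{1/(k-1)}\le\bar m\,2^{-j/(k-1)}.$$
Also $\sum_{j\ge0}2^{-j/(k-1)}\le2(k-1)$, since $1-2^{-x}\ge x/2$ on $[0,1]$. Including the final execution of step 1, the expected number of calls is at most
$$\bar m+64k\cdot228k^4\cdot2(k-1)\,\bar m=O(k^6N^{1+1/k}).\qquad∎$$

## Appendix E: Proof of Theorem 3

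(a) Run Algorithm 1, and let $J_u^\rho$ be $J_u$ with $\rho$ in place of the discrepancies. Then $J_u^\rho\le J_u\le(2k+1)J_u^\rho$ pointwise. Minimising each $J_u^\rho$ gives $(2k+1)$-optimal coefficients.

(b) Use the instances $I_0$ and $I_e^-$ of Appendix A. Each device in $U$ holds its example once, and each device in $V$ holds $n$ copies of its example. Since $(k+1)(1-\eta)>C$, the integer $n$ can be chosen so that
$$C\Big(1+\frac{(2k+4)\kappa}n\Big)\le(k+1)(1-\eta).\tag{10}$$

Fix an edge $e=\{a,b\}$ with $a\in U$, and let $V_e:=\{v\ne a:e((a,v))=e\}$. In $I_e^-$, placing all weight on $b$ shows that
$$(2k+4)\min_\alpha J_a(\alpha)\le1+\frac{(2k+4)\kappa}n.$$
For $v\notin V_e\cup\{a\}$, the profile $\varphi_{(a,v)}$ is still active. By (2), $(2k+4)d_{av}\ge k+1$. Since $n_a=1$ and $\kappa\ge1$, the second term of $J_a(\alpha)$ is at least $\alpha_a$. Therefore, for every $\alpha$,
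$$(2k+4)J_a(\alpha)\ge(k+1)\Big(1-\sum_{v\in V_e}\alpha_v\Big).$$
By (10), a correct output on $I_e^-$ must satisfy $\sum_{v\in V_e}\alpha^a_v\ge\eta$.

For fixed $a$, the sets $V_e$ with $e\ni a$ are disjoint. Hence any single output is correct on at most $N/\eta$ of the instances $I_e^-$. As shown in Appendix A, the output on $I_e^-$ equals the output on $I_0$ unless $e$ is touched or the run is lucky. Summing the success probabilities over the $m=m_k(N)$ edges and using (5) gives
$$\frac{2m}3\le\frac N\eta+2\,\mathbb EQ+\frac m6.$$
Thus $\mathbb EQ\ge m/4-N/(2\eta)$, and the same bound holds for some fixed assignment of sites. ∎
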